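\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\def\C{{\mathbb C}}
\def\lam{\lambda}
\def\sig{\sigma}
\def\MM{{\mathbb M}}
\def\LL{{\mathbb L}}
\def\diag{\mathrm{diag}}

\title{A short proof that Fiedler pencils of a square Rosenbrock system matrix are linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiedler pencils arise from the Frobenius companion form by reordering the factors of its constant term. Behera and Bist extended them to system matrices $\mathcal{S}(\lam)$ with square polynomial diagonal blocks and constant off-diagonal blocks. Their main theorem says that these pencils are Rosenbrock linearizations of $\mathcal{S}(\lam)$, whether $\mathcal{S}(\lam)$ is regular or singular. We give a short, self-contained proof of this theorem. A change of coefficients makes the system formally monic over the polynomial ring and alters none of its Fiedler pencils. Fiedler's similarity argument for monic polynomials then shows that each of these pencils is similar to the first companion form through a block diagonal unimodular matrix. Only the classical reduction of the companion form remains.
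\end{abstract}

\section{Introduction}
Throughout, $\C[\lam]^{m\times n}$ stands for the $m\times n$ matrices whose entries are complex polynomials in $\lam$. A pencil is a \emph{linearization} of $P(\lam)\in\C[\lam]^{n\times n}$ if unimodular transformations take it to the direct sum of an identity matrix and $P(\lam)$. The classical example is the first companion form \cite{GLR}. Its constant term splits into elementary factors, and multiplying these in other orders gives the \emph{Fiedler pencils} \cite{Fiedler,AV,DDM}.

We are concerned with the multivariable state-space system
\[
A\Big(\frac{d}{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac{d}{dt}\Big)u(t)
\]
and with its Rosenbrock system matrix \cite{Rosenbrock}
\begin{equation}\label{S}
\mathcal{S}(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\ \hline C&D(\lam)\end{array}\right],
\qquad A(\lam)=\sum_{i=0}^{d_A}\lam^iA_i,\quad D(\lam)=\sum_{i=0}^{d_D}\lam^iD_i .
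\end{equation}
Here $A_i\in\C^{n\times n}$, $D_i\in\C^{m\times m}$, $B\in\C^{n\times m}$, $C\in\C^{m\times n}$ and $d_A,d_D\ge1$. Alam and Behera \cite{AB} defined Fiedler pencils of such a matrix when one diagonal block has degree one, and Behera and Bist \cite{BB} did so for arbitrary degrees. The main theorem of \cite{BB} asserts that every Fiedler pencil of $\mathcal{S}(\lam)$ is a \emph{Rosenbrock linearization}. This means that it is a linearization for which the unimodular transformations can be taken block diagonal. A rectangular version, which we do not treat, is given in \cite{BBM}.

Several methods of proof are known for matrix polynomials. For a monic scalar polynomial, Fiedler \cite{Fiedler} showed that all orders of the factors give similar matrices. Antoniou and Vologiannidis \cite{AV} treated regular matrix polynomials, with strict equivalence in place of similarity. In the singular case two Fiedler pencils need not be strictly equivalent, and De Ter\'an, Dopico and Mackey \cite{DDM} took a different route. They reduce each pencil by its own chain of unimodular transformations, built from Horner shifts and selected by the consecutions and inversions of the order. Later proofs use the Kronecker structure of dual pencils \cite{NP}, or first show that a Fiedler pencil is a permuted block Kronecker pencil \cite{DLPV,BDPSZ}. Pencils of that kind are then handled by dual minimal bases \cite{DLPV} or by a Schur complement \cite{DMQV}.

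For the system matrix (\ref{S}), the proof in \cite{BB} follows \cite{DDM}. It needs a block transpose, four families of auxiliary matrices for each of $A$, $D$ and $\mathcal{S}$, a list of identities among them, and a sequence of intermediate matrix polynomials. The more recent argument of \cite[Theorem~2.14]{BB26}, which also allows different orders for $A$ and $D$, is shorter. However, it takes as input the theorem of \cite{DDM} and formulas for the transformations constructed there.

In this paper we show that Fiedler's argument for the monic case already suffices, provided it is carried out over $\C[\lam]$. The reason is that the two highest coefficients of $A(\lam)$ enter a Fiedler pencil only through the block
\[
\lam A_{d_A}+A_{d_A-1}=\lam I_n+\big(A_{d_A-1}+\lam(A_{d_A}-I_n)\big),
\]
and likewise for $D(\lam)$. Reading the right-hand side as a leading coefficient $I_n$ followed by a polynomial coefficient, we find that every Fiedler pencil is similar over $\C[\lam]$ to the companion form. Thus the only pencil that has to be written out and reduced is the companion form, a case that any proof must cover. We use neither consecutions and inversions, nor the auxiliary matrices, nor any structure theory of pencils, and no result is assumed from the literature.

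The reordering argument (Lemma~\ref{rot}) and the reduction of the companion form are classical, and we include their proofs. The position of the block $\lam A_{d_A}+A_{d_A-1}$ is also well known; see, for instance, \cite[Section~3]{BBM}. Our contribution is its use in Lemma~\ref{monic} and the resulting similarity in Theorem~\ref{sim}, which we have not seen elsewhere.

Section~\ref{sec:basic} contains the reordering argument. In Section~\ref{sec:pencils} we recall the Fiedler pencils of $\mathcal{S}(\lam)$ and prove that they are similar over $\C[\lam]$. The linearization theorem follows in Section~\ref{sec:lin}.

{\bf Notation.} We write $X\oplus Y$ for $\diag(X,Y)$, and $I_k$ and $0_k$ for the identity and zero matrices of size $k$. Blocks of size zero are omitted, an empty product is the identity, and block column vectors are written as tuples.

\section{Basic Concepts}\label{sec:basic}
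\begin{definition}
A square matrix polynomial is \emph{unimodular} if it has an inverse with entries in $\C[\lam]$, that is, if its determinant is a nonzero constant. Two pencils $L_1(\lam)$ and $L_2(\lam)$ are \emph{strictly equivalent} if $L_2(\lam)=UL_1(\lam)V$ with $U$ and $V$ constant and invertible.
\end{definition}

Given square matrices $X_0,\dots,X_{d-1}$ of equal size and a bijection $\sig:\{0,\dots,d-1\}\to\{1,\dots,d\}$, put $X_\sig:=X_{\sig^{-1}(1)}\cdots X_{\sig^{-1}(d)}$. The next lemma is Fiedler's similarity argument \cite{Fiedler} in abstract form. The same idea is familiar from the conjugacy of Coxeter elements \cite[Section~3.16]{Humphreys}.

\begin{lemma}\label{rot}
Let $X_0,\dots,X_{d-1}$ be square matrix polynomials of equal size with $X_iX_j=X_jX_i$ for $|i-j|>1$, and let $X_1,\dots,X_{d-1}$ be unimodular. Then for every $\sig$ there is a product $G$ of matrices from $\{X_1,\dots,X_{d-1}\}$, repetitions allowed, such that
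\[
GX_\sig G^{-1}=X_{d-1}\cdots X_1X_0 .
\]
\end{lemma}

\begin{proof}
Put $Y_k:=X_k\cdots X_1X_0$. Consider a product $PY_kQ$ in which $P$ and $Q$ together consist of the factors $X_{k+1},\dots,X_{d-1}$, each taken once. The product $X_\sig$ has this form with $k=0$. If $k<d-1$, conjugate by $Q$ and write $QP=P'X_{k+1}Q'$. Every factor of $Q'$ has index at least $k+2$, so $Q'$ commutes with $Y_k$. Hence
\[
Q(PY_kQ)Q^{-1}=P'X_{k+1}Q'Y_k=P'Y_{k+1}Q' .
\]
This is a product of the same form with $k+1$ in place of $k$. After $d-1$ steps we reach $Y_{d-1}$.
\end{proof}

\section{Fiedler pencils for the system matrix}\label{sec:pencils}
Let $\mathcal{S}(\lam)$ be as in (\ref{S}) and put $d:=\max\{d_A,d_D\}$. Define
\begin{align*}
M_i&:=I_{(d_A-i-1)n}\oplus\begin{bmatrix}-A_i&I_n\\ I_n&0\end{bmatrix}\oplus I_{(i-1)n}, && 1\le i<d_A,\\
N_i&:=I_{(d_D-i-1)m}\oplus\begin{bmatrix}-D_i&I_m\\ I_m&0\end{bmatrix}\oplus I_{(i-1)m}, && 1\le i<d_D.
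\end{align*}
To treat all pairs of degrees together, we also set $M_i:=I_{d_An}$ for $d_A\le i<d$ and $N_i:=I_{d_Dm}$ for $d_D\le i<d$.

\begin{definition}[\cite{BB}]
The \emph{Fiedler matrices} of $\mathcal{S}(\lam)$ are
\[
\MM_0:=\left[\begin{array}{cc|cc}
I_{(d_A-1)n}&0&0&0\\ 0&-A_0&0&B\\ \hline 0&0&I_{(d_D-1)m}&0\\ 0&-C&0&-D_0
\end{array}\right],\qquad
\MM_i:=M_i\oplus N_i\quad(1\le i<d),
\]
and $\MM_d:=A_{d_A}\oplus I_{(d_A-1)n}\oplus D_{d_D}\oplus I_{(d_D-1)m}$. The \emph{Fiedler pencil} belonging to a bijection $\sig:\{0,\dots,d-1\}\to\{1,\dots,d\}$ is $\LL_\sig(\lam):=\lam\MM_d-\MM_\sig$.
\end{definition}

These matrices act on block vectors
\[
w=(x_{d_A-1},\dots,x_0\mid u_{d_D-1},\dots,u_0),\qquad x_i\in\C^n,\quad u_i\in\C^m .
\]
From now on, \emph{block diagonal} refers to the partition marked by the bar. For $0\le i<d$, the matrix $\MM_i$ differs from the identity only in the principal submatrix belonging to the blocks with subscript $i$ or $i-1$. Together with the form of $M_i$ and $N_i$, this gives two properties that hold whatever the entries of the $A_i$ and $D_i$ are, be they numbers or polynomials:
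\begin{itemize}
\item[(a)] $\MM_i\MM_j=\MM_j\MM_i$ for $0\le i,j<d$ with $|i-j|>1$;
\item[(b)] $\MM_1,\dots,\MM_{d-1}$ are block diagonal and have determinant $\pm1$.
\end{itemize}

The \emph{first companion form} is $\mathcal{C}_1(\lam):=\lam\MM_d-\MM_{d-1}\cdots\MM_1\MM_0$. To write it out, apply the factors to $w$ one at a time. First $\MM_0$ turns $x_0$ into $z_0:=Bu_0-A_0x_0$. Then, for $i=1,\dots,d_A-1$, the factor $M_i$ turns the pair $(x_i,z_{i-1})$ into $(z_i,x_i)$, where $z_i:=z_{i-1}-A_ix_i$. So the upper part of $w$ becomes $(Bu_0-\sum_{i<d_A}A_ix_i,\;x_{d_A-1},\dots,x_1)$. In the same way the lower part becomes $(-Cx_0-\sum_{i<d_D}D_iu_i,\;u_{d_D-1},\dots,u_1)$. Therefore $\mathcal{C}_1(\lam)$ equals
{\small\setlength{\arraycolsep}{2.5pt}
\begin{equation}\label{C1}
\left[\begin{array}{cccc|cccc}
\lam A_{d_A}+A_{d_A-1}&A_{d_A-2}&\cdots&A_0&0&\cdots&0&-B\\
-I_n&\lam I_n&&&&&&\\
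&\ddots&\ddots&&&&&\\
&&-I_n&\lam I_n&&&&\\ \hline
0&\cdots&0&C&\lam D_{d_D}+D_{d_D-1}&D_{d_D-2}&\cdots&D_0\\
&&&&-I_m&\lam I_m&&\\
&&&&&\ddots&\ddots&\\
&&&&&&-I_m&\lam I_m
\end{array}\right].
\end{equation}}%
If $d_A=1$, the upper left part is the single block $A(\lam)$, and similarly if $d_D=1$.

The following lemma is the key step. It replaces $\MM_d$ by the identity in all Fiedler pencils at once.

\begin{lemma}\label{monic}
Let $\widehat{\MM}_0,\dots,\widehat{\MM}_{d-1}$ be the matrix polynomials obtained from $\MM_0,\dots,\MM_{d-1}$ by the replacements
\[
A_{d_A-1}\;\longrightarrow\;A_{d_A-1}+\lam(A_{d_A}-I_n),\qquad
D_{d_D-1}\;\longrightarrow\;D_{d_D-1}+\lam(D_{d_D}-I_m).
\]
Then $\LL_\sig(\lam)=\lam I-\widehat{\MM}_\sig$ for every $\sig$.
\end{lemma}

\begin{proof}
Write $\MM_d=I+E+F$, where $E:=(A_{d_A}-I_n)\oplus0$ and $F:=0_{d_An}\oplus(D_{d_D}-I_m)\oplus0$. The first replacement subtracts $\lam E$ from the factor $\MM_{d_A-1}$. Every other factor $X$ of $\MM_\sig$ agrees with the identity in the block row and block column of $x_{d_A-1}$, so $XE=EX=E$. Hence the replacement subtracts $\lam E$ from the whole product. By the same argument with $u_{d_D-1}$, the second replacement then subtracts $\lam F$. Thus $\lam I-\widehat{\MM}_\sig=\lam(I+E+F)-\MM_\sig=\LL_\sig(\lam)$.
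\end{proof}

\begin{theorem}\label{sim}
For every Fiedler pencil $\LL_\sig(\lam)$ of the system matrix {\rm(\ref{S})} there is a block diagonal unimodular matrix $G(\lam)$ such that
\[
G(\lam)\,\LL_\sig(\lam)\,G(\lam)^{-1}=\mathcal{C}_1(\lam).
\]
\end{theorem}

\begin{proof}
The $\widehat{\MM}_i$ satisfy (a) and (b), so Lemma~\ref{rot} applies to them. The resulting $G$ is block diagonal and unimodular by (b). Using Lemma~\ref{monic} for $\sig$ and for the descending order, we get
\[
G\,\LL_\sig(\lam)\,G^{-1}=\lam I-G\,\widehat{\MM}_\sig G^{-1}
=\lam I-\widehat{\MM}_{d-1}\cdots\widehat{\MM}_0=\mathcal{C}_1(\lam).
\]
\end{proof}

\begin{example}\rm
Let $d_A=2$ and $d_D=1$, and put $H:=\lam A_2+A_1$. The two Fiedler pencils are $\mathcal{C}_1(\lam)$ and $\mathcal{C}_2(\lam):=\lam\MM_2-\MM_0\MM_1$, and the proof gives $G=\widehat{\MM}_1$. Explicitly,
\[
\mathcal{C}_1=\left[\begin{array}{cc|c}H&A_0&-B\\ -I_n&\lam I_n&0\\ \hline 0&C&D(\lam)\end{array}\right],\qquad
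\mathcal{C}_2=\left[\begin{array}{cc|c}H&-I_n&0\\ A_0&\lam I_n&-B\\ \hline C&0&D(\lam)\end{array}\right],
\]
\[
G=\left[\begin{array}{cc|c}\lam I_n-H&I_n&0\\ I_n&0&0\\ \hline 0&0&I_m\end{array}\right],\qquad
G\mathcal{C}_2=\mathcal{C}_1G=\left[\begin{array}{cc|c}\lam H-H^2+A_0&H&-B\\ H&-I_n&0\\ \hline C&0&D(\lam)\end{array}\right].
\]
In general the dependence of $G$ on $\lam$ cannot be avoided. Take $A(\lam)=\diag(\lam^2,1)$, $D(\lam)=\diag(\lam,-1)$ and $B=C=I_2$, and let $e_2$ be the second column of $I_2$. Then $\mathcal{C}_2(\lam)$ annihilates the constant vector $(e_2,0\mid e_2)$. If $\mathcal{C}_1(\lam)$ annihilates a constant vector $(x_1,x_0\mid u_0)$, the second block row gives $x_1=x_0=0$, and the first then gives $u_0=0$. So these two pencils are not strictly equivalent.
\end{example}

\section{Fiedler linearizations of the system matrix}\label{sec:lin}
We first recall the two notions from \cite{BB} that appear in the theorem.

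\begin{definition}[System equivalence]
Let $S_1(\lam)$ and $S_2(\lam)$ be matrix polynomials with the same $2\times2$ block partition and square diagonal blocks. We write $S_1(\lam)\sim_{se}S_2(\lam)$ if $S_2(\lam)=\mathcal{U}(\lam)S_1(\lam)\mathcal{V}(\lam)$ for some unimodular $\mathcal{U}(\lam)$ and $\mathcal{V}(\lam)$ that are block diagonal for this partition.
\end{definition}

\begin{definition}[Rosenbrock linearization]
Let $\LL(\lam)$ be a pencil with diagonal blocks of sizes $d_An$ and $d_Dm$ and with constant off-diagonal blocks. It is a \emph{Rosenbrock linearization} of $\mathcal{S}(\lam)$ if
\begin{equation}\label{target}
\LL(\lam)\sim_{se}I_{(d_A-1)n}\oplus\mathcal{S}(\lam)\oplus I_{(d_D-1)m}.
\end{equation}
\end{definition}

The definition printed in \cite{BB} has $I_{(d-1)n}\oplus\mathcal{S}(\lam)$ on the right. That matrix agrees with (\ref{target}) when $d_D=1$, but in general its size is not that of the pencil. The form (\ref{target}) is the one reached in the proof of the theorem in \cite{BB}, and it is also the one used in \cite{BB26}.

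\begin{theorem}[Rosenbrock linearization]\label{main}
Let $\mathcal{S}(\lam)$ be a regular or singular system matrix of the form {\rm(\ref{S})}. Then every Fiedler pencil $\LL_\sig(\lam)$ of $\mathcal{S}(\lam)$ is a Rosenbrock linearization of $\mathcal{S}(\lam)$.
\end{theorem}

\begin{proof}
The off-diagonal blocks of $\LL_\sig(\lam)$ are constant because $\MM_d$ is block diagonal. By Theorem~\ref{sim}, $\LL_\sig(\lam)\sim_{se}\mathcal{C}_1(\lam)$. We now apply the usual reduction of a companion form \cite{GLR} to (\ref{C1}). No operation crosses a partition line, so each is a system equivalence.

For $j=1,\dots,d_A-1$ in turn, add $\lam$ times block column $j$ to block column $j+1$. This cancels the blocks $\lam I_n$ and, by Horner's rule, leaves $A(\lam)$ in block position $(1,d_A)$. Nothing changes below the horizontal line, since the added columns vanish there. Block rows $2,\dots,d_A$ now read $[\,-I_{(d_A-1)n}\;\;0\mid0\,]$, and we use them to clear the first $d_A-1$ blocks of the first block row. The same operations on the $D$-part then give
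\[
\mathcal{C}_1(\lam)\sim_{se}
\left[\begin{array}{cc|cc}
0&A(\lam)&0&-B\\ -I_{(d_A-1)n}&0&0&0\\ \hline 0&C&0&D(\lam)\\ 0&0&-I_{(d_D-1)m}&0
\end{array}\right].
\]
In this matrix, negate the second and fourth block rows, then interchange the first two block rows and the last two block columns. The result is the right-hand side of (\ref{target}).
\end{proof}

\begin{corollary}
Let $G(\lam)$ be as in Theorem~{\rm\ref{sim}}. For every $\mu\in\C$, the map
\[
(x\mid u)\longmapsto G(\mu)^{-1}\big(\mu^{d_A-1}x,\dots,\mu x,x\mid\mu^{d_D-1}u,\dots,\mu u,u\big)
\]
is an isomorphism from $\ker\mathcal{S}(\mu)$ onto $\ker\LL_\sig(\mu)$.
\end{corollary}

\begin{proof}
By (\ref{C1}), $\mathcal{C}_1(\mu)w=0$ holds exactly when $x_i=\mu^ix_0$ for $1\le i<d_A$, $u_i=\mu^iu_0$ for $1\le i<d_D$, and $(x_0\mid u_0)\in\ker\mathcal{S}(\mu)$. By Theorem~\ref{sim}, $\ker\LL_\sig(\mu)=G(\mu)^{-1}\ker\mathcal{C}_1(\mu)$.
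\end{proof}

\begin{remark}\rm
We have not used the regularity of $A(\lam)$, which is assumed in \cite{BB}. The coefficients $A_{d_A}$ and $D_{d_D}$ may be singular or zero, so a constant $D(\lam)$ is covered by taking $d_D=1$ and $D_1=0$. The proofs involve no division, and hence Theorems~\ref{sim} and~\ref{main} hold over any field.
\end{remark}

\section{Conclusions}
For a system matrix with square polynomial diagonal blocks and constant off-diagonal blocks, every Fiedler pencil can be written as $\lam I-\widehat{\MM}_\sig$, with polynomial factors that do not depend on $\sig$. All these pencils are therefore similar through block diagonal unimodular matrices, even when they are not strictly equivalent. This reduces the theorem of Behera and Bist, in the regular and the singular case alike, to the first companion form.

\end{document}
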